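# The Bernstein estimator of a discontinuous copula density: limit laws and two critical orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janssen, Swanepoel and Veraverbeke proved that, for a twice continuously differentiable bivariate copula, the Bernstein density estimator of order $m$ has the same normal limit whether the marginals are known or estimated. We determine how far this extends without continuity. We keep their centering by the Bernstein approximation and let $m\to\infty$ with $m=o(n)$. The normal limit holds almost everywhere for every copula if and only if $\liminf m/n^{1/2}>0$, a range disjoint from theirs. For any other sequence of orders it fails almost everywhere for a Baire generic density with a given bound, and we identify all subsequential limit laws. If the normal limit is required only for bounded densities and for most orders between $m$ and $2m$, the exact threshold is $n^{1/4}$. Without a bound on the density the rate deteriorates too. At order $n^{1/3}$, the worst stochastic error that can occur almost everywhere along subsequences is $n^{-1/6}$ up to logarithms, against $n^{-1/3}$ with known marginals.

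*AMS subject classifications:* primary 62G07; secondary 62G20, 62H05.

*Keywords:* Baire category; Bernstein estimator; Copula density; Farey fractions; Ranks.

## 1. Introduction

Copula densities are usually estimated from ranks, because the marginals are unknown. The marginals can be estimated faster than a density, so one expects this to be harmless. For the Bernstein estimator, asymptotic normality with known marginals goes back to [8,2]. Janssen, Swanepoel and Veraverbeke [6] showed that ranks leave the limit unchanged when the copula is smooth. A similar conclusion for kernel estimators is in [5], and the Bernstein estimator of a density that is unbounded at the corners is studied in [1]. Here we ask whether the smoothness assumed in [6] can be removed.

We need some notation. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample with continuous marginals $F,G$ and copula $C$. Let $H_n,F_n,G_n$ be the joint and marginal empirical distribution functions, and put $C_n(u,v)=H_n\{F_n^{-1}(u),G_n^{-1}(v)\}$. With $P_{m,k}(u)=\binom mk u^k(1-u)^{m-k}$, the Bernstein estimator at $x=(u,v)\in(0,1)^2$ is

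$$c_{m,n}(x)=\sum_{k=0}^m\sum_{l=0}^m C_n\Big(\frac km,\frac lm\Big)P'_{m,k}(u)P'_{m,l}(v).\tag{1}$$

Replacing $C_n$ by $C$ gives the centering $b_m(x)$. Replacing it by the empirical distribution function of the pairs $(U_i,V_i)=(F(X_i),G(Y_i))$ gives the estimator $\tilde c_{m,n}(x)$ for known marginals. Put

$$T_{m,n}=(n/m)^{1/2}(c_{m,n}-b_m),\qquad \tilde T_{m,n}=(n/m)^{1/2}(\tilde c_{m,n}-b_m).$$

The theorem of [6] assumes that the second order partial derivatives of $C$ are continuous on $[0,1]^2$, and that $m\to\infty$ with $m=o\{n^{1/2}(\log n)^{-1}(\log\log n)^{-1/2}\}$. Its conclusion, with $c$ the copula density, is

$$T_{m,n}(x)\xrightarrow{d}N(0,\sigma^2(x)),\qquad \sigma^2(x)=\frac{c(x)}{4\pi\sqrt{u(1-u)v(1-v)}}.\tag{2}$$

This statement makes sense for any copula. Let $\mu$ be the measure with distribution function $C$, let $\lambda$ be Lebesgue measure on $[0,1]^2$, and let $c$ be the density of the absolutely continuous part of $\mu$. Call $x\in(0,1)^2$ a *Lebesgue point* if the measure $\nu_x=|\mu-c(x)\lambda|$ gives mass $o(t^2)$ to the disc of radius $t$ about $x$, as $t\to0$. Almost every point is of this kind. We shall see that $\tilde T_{m,n}$ satisfies (2) at every Lebesgue point whenever $m\to\infty$ and $m=o(n)$. Any failure of (2) at such a point is therefore caused by the ranks.

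Let $\mathcal D$ be the space of copula densities with the $L^1$ metric, and let $\mathcal D_L$ consist of those bounded by $L>1$. Both spaces are complete. A property is *generic* if it holds on a countable intersection of dense open sets.

Our main example shows that, for each sequence of orders allowed in [6], (2) fails at almost every point for a generic $c\in\mathcal D_L$. We also find the exact orders at which this stops being possible, and the loss of rate when there is no bound $L$. The negative results concern subsequences of sample sizes, and the generic set depends on the sequence of orders. We do not study the bias $b_m-c$.

It is known that the empirical copula can lose its Gaussian limit where $C$ is not differentiable; see [9,3]. Those points form a null set, since $C$ is Lipschitz. We know of no earlier example in which ranks change the limit law of a copula density estimator on a set of positive measure. The mechanism resembles the divergence of Riemann sums of bounded measurable functions [7], and our use of Baire category is in the spirit of [4].

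Section 2 treats the limit laws and Section 3 the rate of convergence. Three lemmas are proved in the Appendix.

## 2. Limit laws of the Bernstein estimator

Let $(W_1,W_2)$ be centered normal with variances $u(1-u)$ and $v(1-v)$ and covariance $C(u,v)-uv$. Let $Z$ be standard normal and independent of this pair. Denote by $\mathcal L(x)$ the family of laws of

$$\sigma(x)Z+\frac{\psi_1(W_1)}{\sqrt{2\pi u(1-u)}}+\frac{\psi_2(W_2)}{\sqrt{2\pi v(1-v)}},\tag{3}$$

where $\psi_1,\psi_2$ range over the $L$-Lipschitz functions on $\mathbb R$ that vanish at $0$.

**Theorem 1.** *Assume that $m=m_n\to\infty$ and $m_n=o(n)$, and let $L>1$.*

(a) *If $\liminf m_n/n^{1/2}>0$, then (2) holds for every copula at every Lebesgue point.*

(b) *If $c\in\mathcal D_L$ and $x$ is a Lebesgue point, then $T_{m,n}(x)$ is tight and all its subsequential limit laws belong to $\mathcal L(x)$.*

(c) *If $\liminf m_n/n^{1/2}=0$, then for generic $c\in\mathcal D_L$ and almost every $x$, every law in $\mathcal L(x)$ is a subsequential limit law of $T_{m,n}(x)$.*

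One might hope to avoid (c) by changing the order slightly. The next theorem says exactly when this works.

**Theorem 2.** *Assume that $m_n\to\infty$ and $m_n=o(n)$. Let $L>1$ and $\mathcal M_n=\{m_n,\dots,2m_n-1\}$.*

(a) *Suppose that $\liminf m_n/n^{1/4}>0$. For every $c\in\mathcal D_L$ and every Lebesgue point $x$, there are sets $\mathcal M_n'\subset\mathcal M_n$ with $|\mathcal M'_n|/m_n\to1$ such that (2) holds for every choice of $m\in\mathcal M_n'$.*

(b) *Suppose that $\liminf m_n/n^{1/4}=0$. For generic $c\in\mathcal D_L$, almost every $x$ and every law in $\mathcal L(x)$, there is a subsequence of sample sizes along which $T_{m,n}(x)$ converges to this law for every choice of $m\in\mathcal M_n$.*

**Remark 1.** The choice $\psi_1(z)=L|z|$, $\psi_2=0$ gives a non-normal law with mean $L/\pi$. Thus the smoothness condition of [6] cannot be replaced by boundedness of $c$ for any sequence of orders considered there. The orders $n^\alpha$ with $1/3<\alpha<1/2$, recommended in [6], lie between our two thresholds.

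**Remark 2.** The thresholds have a geometric meaning. Estimating the marginals moves each grid line in (1) by about $n^{-1/2}$. One order has about $m$ grid lines, and the orders in $\mathcal M_n$ together have about $m^2$. The strips swept out have vanishing area when $m=o(n^{1/2})$, respectively $m=o(n^{1/4})$. The density can then be altered on them at little cost in $L^1$.

**Notation for the proofs.** The representation of Stute [10] used in [6] needs smoothness, so we work with a random rectangle instead. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They can be taken uniform for $x$ in a compact subset of $(0,1)^2$.

The numbers $P'_{m,k}(u)$ sum to zero and have the sign of $k/m-u$. Put $a_1=\frac12\sum_k|P'_{m,k}(u)|$, and define auxiliary random variables $\xi^-<u<\xi^+$ by

$$P^*(\xi^\pm=k/m)=\{P'_{m,k}(u)\}_\pm/a_1 ,$$

where the subscripts denote positive and negative parts. Define $a_2$ and $\eta^\pm$ from $v$ in the same way. The four variables are independent of each other and of the data, and $E^*$ averages over them. Let

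$$Q=Q_1\times Q_2=(\xi^-,\xi^+]\times(\eta^-,\eta^+].$$

The functions $q_j(s)=a_jP^*(s\in Q_j)$ are probability densities. Indeed, $q_1=mP_{m-1,k}(u)$ on $(k/m,(k+1)/m]$, and similarly for $q_2$.

Let $\beta_1(s)=n^{1/2}(U_{(\lceil ns\rceil)}-s)$, with $U_{(0)}=0$, and define $\beta_2$ likewise from the $V_i$. Obtain $\hat Q=\hat Q_1\times\hat Q_2$ from $Q$ by moving $\xi^\pm$ to $\xi^\pm+n^{-1/2}\beta_1(\xi^\pm)$ and $\eta^\pm$ to $\eta^\pm+n^{-1/2}\beta_2(\eta^\pm)$. If $\mu_n$ is the empirical measure of the $(U_i,V_i)$, then

$$b_m=a_1a_2E^*\mu(Q),\qquad \tilde c_{m,n}=a_1a_2E^*\mu_n(Q),\qquad c_{m,n}=a_1a_2E^*\mu_n(\hat Q).\tag{4}$$

For a finite signed measure $\nu$, or a density in its place, put

$$S(\nu)=(n/m)^{1/2}a_1a_2E^*\{\nu(\hat Q)-\nu(Q)\}.$$

For $A\ge1$ let $\mathcal E_A$ be the event $\max_j\|\beta_j\|_\infty\le A$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $P(\mathcal E_A)\to1$ as $A\to\infty$, uniformly in $n$ and $C$. Put

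$$e_m(s,t)=\exp\{-m^{1/2}(|s-u|+|t-v|)\},$$

$$N_m(s,t)=\#\{k:|s-k/m|\le An^{-1/2}\}+\#\{k:|t-k/m|\le An^{-1/2}\},$$

where $0\le k\le m$. Note that $N_m\le 2+4Amn^{-1/2}$.

Finally, for a bounded $f\ge0$ that vanishes outside $[0,1]^2$, let $\bar f(s)=\int f(s,t)q_2(t)\,dt$ and

$$\Psi_1(z)=\int_0^zE^*\{\bar f(\xi^++yn^{-1/2})-\bar f(\xi^-+yn^{-1/2})\}\,dy.\tag{5}$$

Define $\Psi_2$ by interchanging the coordinates. If $f\le L$, both functions are $L$-Lipschitz.

**Proof of Theorem 1(a) and (b).** At a Lebesgue point,

$$\int e_m\,d\nu_x=o(1/m),\qquad\text{and hence}\qquad\int e_m\,d\mu=O(1/m).\tag{6}$$

Let $q(s,t)=q_1(s)q_2(t)$. Then $\tilde T_{m,n}=(nm)^{-1/2}\sum_i\{q(U_i,V_i)-b_m\}$. By Lemma 1, $q\le Kme_m$. So $b_m=O(1)$, and each normalized summand is bounded by $K(m/n)^{1/2}\to0$. By (6) and Lemma 1,

$$\frac1m\int q^2d\mu=c(x)\,m\sum_kP^2_{m-1,k}(u)\sum_lP^2_{m-1,l}(v)+o(1)\to\sigma^2(x).$$

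The covariance of $\tilde T_{m,n}$ with $n^{-1/2}\sum_iI(U_i\le u)$ is $O(m^{-1/2})$, and the same holds for the second coordinate. The Lindeberg theorem and the Bahadur representation of a sample quantile give

$$(\tilde T_{m,n},\beta_1(u),\beta_2(v))\xrightarrow d(\sigma(x)Z,W_1,W_2).\tag{7}$$

This includes the claim made in the Introduction about known marginals.

Write $S(\mu)=c(x)S(\lambda)+S(\mu-c(x)\lambda)$. Lemma 2(i)–(iii) yields

$$T_{m,n}=\tilde T_{m,n}+S(\mu-c(x)\lambda)+o_P(1),\tag{8}$$

where, on $\mathcal E_A$,

$$|S(\mu-c(x)\lambda)|\le K\Delta_m(A),\qquad \Delta_m(A)=n^{1/2}\int e_mN_m\,d\nu_x .\tag{9}$$

By (6) and the bound on $N_m$, we have $\Delta_m(A)=o(1+n^{1/2}/m)$ for each $A$. Therefore

$$T_{m,n}=\tilde T_{m,n}+o_P(1+n^{1/2}/m),\tag{10}$$

which proves (a).

If $c\in\mathcal D_L$, then Lemma 2(iii) and (iv), with $f=c$, give

$$T_{m,n}=\tilde T_{m,n}+m^{-1/2}\{a_1\Psi_1(\beta_1(u))+a_2\Psi_2(\beta_2(v))\}+o_P(1).\tag{11}$$

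By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $(\Psi_1,\Psi_2)$ converges locally uniformly to a pair $(\psi_1,\psi_2)$ as in (3). By (7) and Lemma 1, (11) then converges in law to (3). This proves (b). ∎

**Proof of Theorem 2(a).** Write $M=m_n$ and fix $A$. We show that the average of $\Delta_m(A)$ over $m\in\mathcal M_n$ tends to zero. Fix an integer $D$ and write $N_m=N_m'+N_m''$, where $N'_m$ counts only the indices with $\gcd(k,m)\le D$. We use $e_m\le e_M$ throughout.

A rational number has at most $D$ representations $k/m$ with $\gcd(k,m)\le D$. Distinct fractions with denominators below $2M$ are at least $1/(4M^2)$ apart. Hence $\sum_{m}N_m'\le2D(1+8AM^2n^{-1/2})$. By (6), the contribution of $N'_m$ to the average is at most

$$\frac{n^{1/2}}M\,2D(1+8AM^2n^{-1/2})\,o(1/M)=o(n^{1/2}/M^2+1)=o(1).$$

For $N_m''$ we use $\nu_x\le L\lambda$. The vertical strip at $k/m$ contributes at most

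$$KLAM^{-1/2}\exp(-M^{1/2}|k/m-u|)$$

to $\Delta_m(A)$, and horizontal strips are similar. If $d$ divides $m$, the sum of these exponentials over the multiples $k$ of $d$ is at most $K(1+M^{1/2}/d)$. At most $2M/d$ orders in $\mathcal M_n$ are divisible by $d$. The contribution of $N''_m$ to the average is thus at most

$$\frac{KLA}{M^{1/2}}\sum_{D<d<2M}\frac1d\Big(1+\frac{M^{1/2}}d\Big)\le KLA\Big(\frac{\log M}{M^{1/2}}+\frac1D\Big).$$

Letting $n\to\infty$ and then $D\to\infty$ proves the claim.

Choose $A_n\to\infty$ so slowly that the average $\epsilon_n$ of $\Delta_m(A_n)$ still tends to zero. Let $\mathcal M_n'$ consist of the orders with $\Delta_m(A_n)\le\epsilon_n^{1/2}$. Markov's inequality gives $|\mathcal M_n'|/M\to1$. Since $\Delta_m(A)$ increases with $A$, (7)–(9) give (2) for these orders. ∎

**Proof of Theorems 1(c) and 2(b).** For Theorem 1(c), read $\mathcal M_n=\{m_n\}$. Let $\Xi_n=\{k/m:m\in\mathcal M_n,\ 0\le k\le m\}$. Distinct points of $\Xi_n$ are at least $d_n$ apart, where $d_n=1/m_n$ for Theorem 1 and $d_n=1/(4m_n^2)$ for Theorem 2. In both cases $n^{1/2}d_n\to\infty$ along a subsequence, to which we restrict $n$.

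Fix a pair $(\psi_1,\psi_2)$ as in (3) and an integer $A\ge 1$. Fix also an open square $B=B_1\times B_2$ with closure in $(0,1)^2$ and side $\delta\le\min(1/L,1-1/L)$. Let $\Omega$ be the set of $(c,x)\in\mathcal D_L\times B$ such that, for some $n\ge A$, the functions $\Psi_j$ formed with $f=c$ satisfy

$$\sup_{|z|\le A}|\Psi_j(z)-\psi_j(z)|<1/A\qquad\text{for }j=1,2\text{ and all }m\in\mathcal M_n.\tag{12}$$

For fixed $m,n$, the value $\Psi_j(z)$ is continuous in $(c,x)$, uniformly in $z$. So $\Omega$ is open. We verify the hypothesis of Lemma 3.

*Construction.* Let $c\in\mathcal D_L$, put $r=m_n^{-1/2}$, and let $\omega$ be a large constant. Call $\xi\in\Xi_n$ *high* if $\sin\{\pi\xi/(\omega r)\}>0$, and *low* otherwise. Let $\Sigma$ be the set of points of $[0,1]$ within $An^{-1/2}$ of $\Xi_n$. It occupies a fraction at most $\epsilon_n=KA/(n^{1/2}d_n)\to0$ of any interval of length at least $d_n$.

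For large $n$, each $s\in\Sigma$ is uniquely of the form $\xi+yn^{-1/2}$ with $\xi\in\Xi_n$ and $|y|\le A$. Put

$$g_j(s)=\begin{cases}\{\psi_j'(y)\}_+,&\xi\text{ high},\\ \{\psi_j'(y)\}_-,&\xi\text{ low}.\end{cases}$$

For $s\in\Sigma$ and $t\notin\Sigma$, define

$$f(s,t)=\begin{cases}g_1(s),&t\in B_2,\\ \{1-\delta g_1(s)\}/(1-\delta),&t\notin B_2.\end{cases}$$

For $t\in\Sigma$ and $s\notin\Sigma$, use the symmetric formula with $g_2(t)$ and $B_1$. Elsewhere put $f=c$.

By the choice of $\delta$, we have $0\le f\le L$. Almost every row and column of $f$ agrees outside $\Sigma$ with a probability density bounded by $L$. So the marginals $f^{(1)},f^{(2)}$ are uniformly within $L\epsilon_n$ of $1$. The function

$$f(s,t)-f^{(1)}(s)-f^{(2)}(t)+1+\int f\,d\lambda$$

has uniform marginals and differs from $f$ by at most $3L\epsilon_n$. Mix it with the constant $1$, giving the latter weight $3L\epsilon_n/\min(1,L-1)$. The result is a density $c^{(n)}\in\mathcal D_L$ with $\|c^{(n)}-f\|_\infty\to0$ and $c^{(n)}\to c$ in $L^1$.

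*Verification of (12).* Let $\Gamma_n$ consist of the points of $B$ that are at distance at least $r^{1/2}$ from $\partial B$ and have both coordinates within $r/\omega$ of $2\omega r\mathbb Z$. Its indicator converges weakly in $L^2(B)$ to the constant $\omega^{-4}$.

Let $x\in\Gamma_n$ and $m\in\mathcal M_n$; the estimates that follow are uniform in both. The density $q_2$ is constant on cells of length $1/m\ge d_n$. With Lemma 1, this shows that it gives mass $1-o(1)$ to $B_2\setminus\Sigma$. Hence $\overline{c^{(n)}}=g_1+o(1)$ uniformly on $\Sigma$.

If both distances $|\xi^\pm-u|$ lie strictly between $r/\omega$ and $(\omega-1)r$, then $\xi^+$ is high and $\xi^-$ is low. By Lemma 1, this event has probability at least $1-K(1/\omega+r)$. So (5), applied to $c^{(n)}$, gives

$$|\Psi_1'-\psi_1'|\le KL/\omega+o(1)\quad\text{almost everywhere on }[-A,A].$$

The same holds for $\Psi_2$. Taking $\omega$ large, depending only on $A$, $L$ and $B$, we obtain (12) for all large $n$. Thus $\{c^{(n)}\}\times\Gamma_n\subset\Omega$, and Lemma 3 applies.

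*Conclusion.* Intersect the resulting generic sets over all $A$, a countable cover of $(0,1)^2$ by squares $B$, and a countable set of pairs $(\psi_1,\psi_2)$ that is dense for locally uniform convergence. For $c$ in the intersection and almost every $x$, every pair $(\psi_1,\psi_2)$ is a locally uniform limit of $(\Psi_1,\Psi_2)$ along a subsequence, uniformly in $m\in\mathcal M_n$. Now apply (7) and (11). ∎

**Remark 3.** The exceptional null set in Theorem 1(a) cannot be removed. Let $c=2$ on $[0,\frac12]^2\cup[\frac12,1]^2$ and $c=0$ elsewhere, and let $x=(\frac12,v)$ with $\frac12<v<1$. By symmetry of $q_1$, (7) holds with $c(x)=1$. Formula (11) still applies, with $\Psi_1(z)\to2z$ and $\Psi_2(z)\to0$. So for all $m\to\infty$ with $m=o(n)$ the limit is normal, but ranks add $2/\pi$ to its variance.

**Remark 4.** At Lebesgue points the failure is due to the fixed grid, and Kantorovich's modification removes it. In (1), replace $C_n(k/m,l/m)$ by the average of $C_n$ over $[\frac k{m+1},\frac{k+1}{m+1}]\times[\frac l{m+1},\frac{l+1}{m+1}]$, and modify $b_m$ likewise. Each endpoint of $Q_1$ moves by at most $1/m$ and acquires a density bounded by $Km^{1/2}\exp(-m^{1/2}|s-u|)$. Then $q_1$ changes by at most $K\exp(-m^{1/2}|s-u|)$, and similarly for the second coordinate, so (7) is unaffected. The proof of Lemma 2(i)–(iii) now works with $Amn^{-1/2}$ in place of $N_m$, which makes (9) tend to zero. The modified estimator therefore satisfies (2) at every Lebesgue point of every copula, for all $m\to\infty$ with $m=o(n)$.

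## 3. Rate of convergence and the optimal order

For bounded densities, Theorem 1(b) preserves the rate $(m/n)^{1/2}$. For general densities, ranks can cost a power of $n$.

**Theorem 3.** *Assume that $m=\lfloor n^\alpha\rfloor$ with $0<\alpha<1/2$, and put $\rho_n=\min(mn^{-1/2},m^{-1/2})$.*

(a) *For every copula and every Lebesgue point $x$, $c_{m,n}(x)-b_m(x)=O_P(\rho_n)$.*

(b) *For generic $c\in\mathcal D$ and almost every $x$, there are infinitely many $n$ such that*

$$P\{|c_{m,n}(x)-b_m(x)|>\rho_n/(\log n)^2\}>1/2.\tag{13}$$

**Proof.** Put $\tau_n=(n/m)^{1/2}\rho_n=\min(m^{1/2},n^{1/2}/m)$, which grows like a positive power of $n$. Since $\mu$ has uniform marginals, $|S(\mu)|\le KAm^{1/2}$ on $\mathcal E_A$. By Lemma 2(iii) and (10), $T_{m,n}=O_P(\tau_n)$. This is (a).

For (b), fix an integer $N\ge2$ and an open square $B$ with closure in $(0,1)^2$. Let $\Omega$ be the set of $(c,x)\in\mathcal D\times B$ for which (13) holds for some $n\ge N$. For fixed $n$ there are finitely many rank configurations. Their probabilities, the corresponding values of $c_{m,n}(x)$, and $b_m(x)$ are continuous in $(c,x)$. So $\Omega$ is open.

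It suffices to verify the hypothesis of Lemma 3 and then intersect over countably many $N$ and $B$. Checkerboard averaging shows that bounded densities are dense in $\mathcal D$, so let $c$ be bounded. Fix $A$ such that $P(\mathcal E_A)\ge3/4$ for all $n$ and all copulas.

*Choice of orders.* Let $M$ be a large integer and $\omega>4$ a constant. Put $r=M^{-1/2}$ and $\delta=M^{-1/(2\alpha)}$, so that $M\delta\to0$. Consider the intervals $J_i=[i\omega r,i\omega r+r]$ contained in $[0,1]$; there are at most $M^{1/2}$ of them. We assign to each $J_i$ a prime $p_i\in[M,2M]$. Let $\Xi_i$ be the set of fractions $k/p_i\in(0,1)$ lying in $\bigcup_j(J_j+2r)$, and let $\Sigma_i$ be its closed $A\delta$-neighborhood. We claim that, for a constant $K_0$, the primes can be chosen so that

$$\sup_s\sum_iI(s\in\Sigma_i)\le\Lambda:=K_0(1+M^{3/2}\delta)\log M.\tag{14}$$

Choose them independently and uniformly among the primes in $[M,2M]$, of which there are at least $\kappa M/\log M$. The fractions in $(0,1)$ with these denominators are distinct and at least $1/(4M^2)$ apart. So a given interval of length $\delta$ meets $\Sigma_i$ with probability at most $K(1+M^2\delta)(\log M)/M$.

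The number of such $i$ is thus a sum of independent indicators with mean at most $\Lambda/6$, if $K_0$ is large. By Chernoff's bound it exceeds $\Lambda$ with probability at most $2^{-\Lambda}$. For large $K_0$, a union bound over $\lceil1/\delta\rceil$ intervals proves (14).

*Construction.* Put

$$h=\frac{M^{1/2}}{2\Lambda},\qquad f(s,t)=h\sum_iI(s\in\Sigma_i,\ t\in J_i).$$

By (14), the first marginal $f^{(1)}$ is at most $1/2$. For every interval $J$, every $t$ and large $M$,

$$\int_Jf(s,t)\,ds\le4AhM\delta\,(|J|+1/M)\le\tfrac14(|J|+1/M).\tag{15}$$

In particular the second marginal $f^{(2)}$ is at most $1/2$. The function

$$g(s,t)=\frac{\{1-f^{(1)}(s)\}\{1-f^{(2)}(t)\}}{1-\int f\,d\lambda}$$

takes values in $[0,2]$, and $f+g$ is a copula density. With $\theta=(\log M)^{-1/2}$, define

$$c^{(M)}=(1-\theta)c+\theta(f+g).$$

Then $c^{(M)}\to c$ in $L^1$. Let $\Gamma_M$ be the set of $x\in B$ with both coordinates in $\bigcup_iJ_i$. Its indicator converges weakly to $\omega^{-2}$.

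*Verification of (13).* Let $x\in\Gamma_M$ with $v\in J_i$, and take a sample of size $n=\lceil p_i^{1/\alpha}\rceil$ from $c^{(M)}$. Then

$$m=p_i,\qquad \kappa\delta\le n^{-1/2}\le\delta,\qquad h\asymp\tau_n/\log n .$$

The estimates below are uniform in $x\in\Gamma_M$.

By (15), $\int e_mc^{(M)}d\lambda=O(1/m)$. Apply Lemma 2(iii), and apply Lemma 2(iv) to the bounded function $(1-\theta)c+\theta g$. This gives

$$T_{m,n}=\theta S(f)+O_P(1).$$

To compute $S(f)$, pass from $Q$ to $\hat Q$ through $\hat Q_1\times Q_2$. By (15), on $\mathcal E_A$ the second step contributes at most $KAm^{1/2}E^*(|\hat Q_1|+1/M)=O(1)$. The first step is given by (18) in the Appendix, with $\sup\bar f\le h$. Hence, on $\mathcal E_A$,

$$S(f)=m^{-1/2}a_1\Psi_1(\beta_1(u))+o_P(h),\tag{16}$$

where $\Psi_1$ is formed from $f$.

The set $\Xi_i$ contains all grid points of an interval of length $r$ inside $[u+r,u+3r]$. It contains no point of $(u-(\omega-3)r,u]$. By Lemma 1,

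$$P^*(\xi^+\in\Xi_i)\ge\kappa,\qquad P^*(\xi^-\in\Xi_i)\le Ke^{-\omega},\qquad \int_{J_i}q_2\ge\kappa,\qquad\sum_{j\ne i}\int_{J_j}q_2\le Ke^{-\omega},$$

with constants depending only on $B$. For $|y|\le A$ and large $M$, the point $\xi^\pm+yn^{-1/2}$ lies in $\Sigma_i$ exactly when $\xi^\pm\in\Xi_i$. So (5) gives $\Psi_1'\ge h(\kappa^2-2Ke^{-\omega})$ almost everywhere on $[-A,A]$.

Fix $\omega$, depending only on $B$, so that this lower bound is at least $h\kappa^2/2$. By (16), on $\mathcal E_A$,

$$|T_{m,n}|\ge\theta h\{\kappa|\beta_1(u)|-o_P(1)\}.$$

Here $\theta h\asymp\tau_n(\log n)^{-3/2}$, and $\beta_1(u)$ is asymptotically normal with variance bounded away from zero. The probability in (13) is therefore at least $3/4-o(1)$. Thus $\{c^{(M)}\}\times\Gamma_M\subset\Omega$ for large $M$, and Lemma 3 completes the proof. ∎

The best exponent valid almost everywhere for all copulas is thus $\max(\alpha/2,\,1/2-\alpha)$, whereas known marginals give $(1-\alpha)/2$. The former is smallest at $\alpha=1/3$, where the two exponents are $1/6$ and $1/3$. This is the order shown in [6] to minimize the asymptotic mean squared error for smooth densities.

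## Appendix

Lemma 1 collects facts about the binomial weights. Lemma 2 controls the effect of the ranks, and Lemma 3 turns the perturbations above into generic examples.

**Lemma 1.** *For fixed $u\in(0,1)$, as $m\to\infty$,*

$$m^{-1/2}a_1\to\{2\pi u(1-u)\}^{-1/2},\qquad m^{1/2}\sum_kP^2_{m,k}(u)\to\{4\pi u(1-u)\}^{-1/2}.$$

*Uniformly for $u$ in a compact subset of $(0,1)$ and large $m$, we have $a_1\asymp m^{1/2}$ and*

$$P^*(\xi^\pm=k/m)\le Km^{-1/2}e^{-m^{1/2}|k/m-u|},\qquad q_1(s)\le Km^{1/2}e^{-m^{1/2}|s-u|}.$$

*Moreover, $P^*(\xi^+=k/m)\ge\kappa m^{-1/2}$ if $1\le m^{1/2}(k/m-u)\le5$, and $q_1(s)\ge\kappa m^{1/2}$ if $m^{1/2}|s-u|\le5$.*

**Proof.** The two limits are Lemma 1 of [6] and the case $\ell=1$ of Lemma 2 of [6].

Put $z=m^{1/2}(k/m-u)$. Pinsker's inequality gives $P_{m,k}(u)\le P_{m,k}(k/m)e^{-2z^2}$. If $|k/m-u|\le\frac12\min(u,1-u)$, then $P_{m,k}(k/m)\le Km^{-1/2}$ by Stirling's formula. Otherwise $e^{-z^2}\le Km^{-1/2}$. In either case $P_{m,k}(u)\le Km^{-1/2}e^{-z^2}$. Stirling's formula also gives $P_{m,k}(u)\ge\kappa m^{-1/2}$ for $|z|\le6$. The remaining assertions follow from these bounds and the identity $P'_{m,k}(u)=m^{1/2}zP_{m,k}(u)/\{u(1-u)\}$. ∎

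**Lemma 2.** *Let $m\to\infty$ and $m/n\to0$. The copula may vary with $n$, and $x$ may vary in a compact subset of $(0,1)^2$.*

(i) *For fixed $A$ and large $n$, every finite signed measure $\nu$ satisfies $|S(\nu)|\le Kn^{1/2}\int e_mN_m\,d|\nu|$ on $\mathcal E_A$.*

(ii) *$S(\lambda)=o_P(1)$.*

(iii) *If $\int e_m\,d\mu=O(1/m)$, then $\tilde T_{m,n}=O_P(1)$ and $T_{m,n}=\tilde T_{m,n}+S(\mu)+o_P(1)$.*

(iv) *For uniformly bounded functions $f\ge0$, possibly depending on $n$,*

$$S(f)=m^{-1/2}\{a_1\Psi_1(\beta_1(u))+a_2\Psi_2(\beta_2(v))\}+o_P(1)=O_P(1).$$

**Proof.** (i) Let $R$ be the set of points within $An^{-1/2}$ of $\partial Q$ in the maximum norm. On $\mathcal E_A$ we have $Q\triangle\hat Q\subset R$. For $(s,t)$ to be this close to a vertical side, one of $\xi^\pm$ must be within $An^{-1/2}$ of $s$, and $t$ must be within $An^{-1/2}$ of $Q_2$. These two events are independent. Horizontal sides are similar. Once $A^2m\le n$, Lemma 1 gives

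$$P^*\{(s,t)\in R\}\le Km^{-1/2}e_m(s,t)N_m(s,t).\tag{17}$$

Since $a_1a_2\le Km$, (i) follows.

(ii) Put

$$\zeta=E^*\sum_\pm\{|\beta_1(\xi^\pm)-\beta_1(u)|+|\beta_2(\eta^\pm)-\beta_2(v)|\}.$$

A difference of uniform order statistics has a beta law, so $E|\beta_j(s)-\beta_j(s')|\le K(|s-s'|^{1/2}+n^{-1/2})$. By Lemma 1, $E\zeta\le Km^{-1/4}$. Now $a_jE^*|Q_j|=1$ and $a_jE^*|\hat Q_j|=1+O\{(m/n)^{1/2}\zeta\}$. The two sides are independent under $P^*$, so $|S(\lambda)|\le K(\zeta+\zeta^2)=o_P(1)$.

(iii) The variance of $\tilde T_{m,n}$ is at most $Km\int e_m\,d\mu=O(1)$. By (4),

$$T_{m,n}-\tilde T_{m,n}-S(\mu)=m^{-1/2}a_1a_2\,E^*\Big\{n^{1/2}\int(1_{\hat Q}-1_Q)\,d(\mu_n-\mu)\Big\}.$$

We use the following maximal inequality [11, Theorems 2.6.7 and 2.14.1]. For a measurable VC-subgraph class with envelope $g$, the expected supremum of $n^{1/2}|\int\varphi\,d(\mu_n-\mu)|$ over $\varphi$ in the class is at most $K(\int g^2d\mu)^{1/2}$, where $K$ depends only on the VC index.

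For fixed $Q$, apply this to the functions $1_{Q'}-1_Q$, where $Q'$ ranges over the rectangles whose endpoints are within $An^{-1/2}$ of those of $Q$. The index is bounded by a universal constant, and $1_R$ is an envelope. By Jensen's inequality and (17),

$$E\{|T_{m,n}-\tilde T_{m,n}-S(\mu)|\,1_{\mathcal E_A}\}\le K\{mE^*\mu(R)\}^{1/2}=O\big[\{m^{-1/2}+A(m/n)^{1/2}\}^{1/2}\big]\to0 .$$

As $A$ is arbitrary, (iii) follows.

(iv) For any bounded $f\ge0$, the definition of $q_2$ gives

$$a_2E^*\Big(\int_{\hat Q_1\times Q_2}f-\int_Qf\Big)=n^{-1/2}E^*\sum_\pm\pm\int_0^{\beta_1(\xi^\pm)}\bar f(\xi^\pm+yn^{-1/2})\,dy .$$

Replace both upper limits by $\beta_1(u)$. It follows that moving $Q_1$ alone contributes to $S(f)$ the amount

$$m^{-1/2}a_1\{\Psi_1(\beta_1(u))+O(\zeta\sup\bar f)\}.\tag{18}$$

Moving $Q_2$ alone gives the analogous term. What remains is

$$(n/m)^{1/2}a_1a_2E^*\iint(1_{\hat Q_1}-1_{Q_1})(s)\,(1_{\hat Q_2}-1_{Q_2})(t)\,f(s,t)\,ds\,dt .$$

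On $\mathcal E_A$ its absolute value is at most $KA^2(m/n)^{1/2}\sup f$. This proves the expansion. The bound $O_P(1)$ follows from $|\Psi_j(z)|\le|z|\sup f$. ∎

**Lemma 3.** *Let $\mathcal X$ be a complete metric space, $B\subset(0,1)^2$ an open square, $\Omega\subset\mathcal X\times B$ an open set, and $\gamma>0$. Suppose that for each $c$ in a dense subset of $\mathcal X$ there are $c^{(j)}\to c$ and measurable sets $\Gamma_j\subset B$ such that $\{c^{(j)}\}\times\Gamma_j\subset\Omega$ and $1_{\Gamma_j}\to\gamma$ weakly in $L^2(B)$. Then, for generic $c\in\mathcal X$, we have $(c,x)\in\Omega$ for almost every $x\in B$.*

**Proof.** Let $\Omega_c=\{x:(c,x)\in\Omega\}$ and $\phi(c)=\lambda(\Omega_c)$. Since $\Omega$ is open, Fatou's lemma shows that $\phi$ is lower semicontinuous. By Baire's theorem it is continuous at a generic point.

For $c$ in the dense subset, openness gives $\lambda(\Omega_{c^{(j)}}\cap\Omega_c)\to\phi(c)$. Weak convergence gives $\lambda(\Gamma_j\setminus\Omega_c)\to\gamma\{\lambda(B)-\phi(c)\}$. Therefore

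$$\liminf_j\phi(c^{(j)})\ge\phi(c)+\gamma\{\lambda(B)-\phi(c)\}.$$

Let $c$ tend to a continuity point $c_0$ of $\phi$. We obtain $\phi(c_0)\ge\phi(c_0)+\gamma\{\lambda(B)-\phi(c_0)\}$, so $\phi(c_0)=\lambda(B)$. ∎
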